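# Rollout Budgets and the Limits of Amortization in Ensemble Controlled-Flow Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble controlled-flow filter steers a diffusion toward the analysis law with a control network that does not take the forecast as an input. The network is carried from cycle to cycle and refreshed on a few simulated rollouts. We ask for which observation energies a fixed number of rollouts can suffice. For ensembles of size $2\le N\le n$ in $\mathbb R^n$, the answer is the isotropic convex quadratics and nothing else. For any other energy, no choice of architecture, optimizer or pretraining is asymptotically exact on a set of ensembles of positive measure. Under nondegenerate model noise, the one-step error then does not decay along a filter run. For Gaussian forecasts with unknown mean and a broad class of non-quadratic energies, the least error attainable with $M$ rollouts is $\exp(-(2+o(1))M\omega_*^2)$. Here $\omega_*$ is the lowest frequency at which the characteristic functions of the analysis laws come arbitrarily close to zero. For coordinatewise sensors, the error jumps from one to zero at $M=\log n/(4\omega_*^2)$.

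***Keywords:*** data assimilation, ensemble filtering, amortized control, adjoint matching, comparison of experiments

## 1 Introduction

Sequential data assimilation alternates a forecast with an analysis. The analysis replaces the forecast law $\pi^{\mathrm f}$ by the tilt $\pi^{\mathrm a}\propto e^{-J}\pi^{\mathrm f}$, where $J$ is an observation energy. Flow-based filters realize this tilt by adding a control to a diffusion that would otherwise generate $\pi^{\mathrm f}$. The ensemble score filter (EnSF) [2] prescribes the control from $\nabla J$ alone. The ensemble controlled-flow filter (EnCF) of Li, Zhao and Li [1] learns it by adjoint matching [3].

Learning is the expensive step, and EnCF economizes on it. Its network receives the state, the transport time and the observation, but not the ensemble. In Algorithm 1 of [1] the network is initialized once, and training is annealed from one hundred epochs per cycle to one. Since the base drift already carries the forecast, one may hope that the control only has to learn the sensor. This raises the question studied here:

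*For which energies can the control be frozen, or refreshed with a fixed number of rollouts, and still produce the correct analysis?*

The optimal control depends on the forecast, but this does not settle the question, because many controls share one terminal law. For an isotropic Gaussian likelihood, a single control is in fact exact for every forecast. We show that this is essentially the only case.

The obstruction comes from the directions normal to the ensemble. Translating the ensemble in these directions leaves the Jacobian of the base drift unchanged. A rollout, however it is steered, reveals exactly as much about the translation as one draw from the forecast. The output law is therefore an entire function of the translation, whereas Bayes' rule has poles at the complex zeros of the evidence. The location of these zeros determines the best attainable error.

The paper makes four contributions.

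1. **Classification of amortizable energies.** For $2\le N\le n$, a fixed rollout budget suffices on a positive-measure set of ensembles if and only if $J$ is an isotropic convex quadratic (Theorem 4.3). For Gaussian forecasts, the class widens to all convex quadratics (Theorem 4.2).
2. **Optimal one-step error.** We find the exact exponential rate of the least error as a function of the budget, with a nonasymptotic lower bound (Theorem 4.5).
3. **A sharp threshold in dimension.** For coordinatewise sensors, $\log n/(4\omega_*^2)$ rollouts are necessary and sufficient to leading order (Theorem 4.6).
4. **Persistence over cycles.** Training on all earlier cycles cannot make the one-step error decay (Theorem 4.7).

## 2 Background and related work

Throughout, $J:\mathbb R^n\to\mathbb R$ is continuous and $J(x)\ge -C(1+|x|)$. The base flow of [1] has coefficients $(\alpha_\tau,\beta_\tau)$ with $\alpha_1=1$ and, as implemented, $\beta_1^2=\epsilon>0$. We use the localization coordinates $t=\alpha_\tau^2/\beta_\tau^2$ and $Y_t=\alpha_\tau Z_\tau/\beta_\tau^2$ [6]. With $T=1/\epsilon$, the memoryless base flow built from a law $\nu$ becomes
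$$
dY_t=m_\nu(t,Y_t)\,dt+dW_t,\qquad Y_0=0,\qquad 0\le t\le T, \tag{1}
$$
where
$$
m_\nu=\nabla_y\log h_\nu,\qquad h_\nu(t,y)=\int e^{x\cdot y-t|x|^2/2}\,\nu(dx).
$$
This is the Doob transform of Brownian motion by $h_\nu$. Its output $Z_1=\epsilon Y_T$ has law $\pi^{\mathrm f}_\nu=\nu*\mathcal N(0,\epsilon I)$, and the target is $\pi^{\mathrm a}_\nu\propto e^{-J}\pi^{\mathrm f}_\nu$.

For an ensemble $\mathbf x=(x_1,\dots,x_N)$, we take $\nu$ to be its empirical measure and use the subscript $\mathbf x$. Then $m_{\mathbf x}$ is a convex combination of the members. A Gaussian forecast $\mathcal N(\mu,P)$ with $P\succeq\epsilon I$ corresponds to $\nu=\mathcal N(\mu,P-\epsilon I)$.

The closest negative results concern particular guidance rules. Zhang, Bao and Zhang [4] identify a structural error in the damped likelihood score of EnSF. The preprint [5] characterizes, by a Gaussian condition, when moment-matching guidance gives the exact mean displacement at a fixed diffusion state. Gupta et al. [9] prove that posterior sampling from score oracles is hard under a cryptographic assumption. Our lower bounds are unconditional and cover all controls with a given budget.

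On the positive side, it is known that a reverse diffusion started at an isotropic Gaussian observation samples the posterior [6, 7]. Bruna and Han [8] treat general linear observations through modified evaluations of the prior score.

Our proofs pass through Le Cam's comparison of experiments [10]. Exact comparison of exponential families is governed by a convolution relation [11]. Together with Cramér's theorem [12], this underlies Lemma 4.1, which we prove directly. Stefanski [13] relates unbiased estimation for a normal mean to entire functions, and Seita et al. [14] meet a related obstruction when deconvolving the logistic law.

For the upper bound we truncate the backward heat flow and remove the negative part. This template is used by Lou, Bresler and Pananjady [15] for other target families. What we add is a truncation that attains the optimal exponent, and a matching lower bound. Cui and Liu [16] reduce the bias of posterior sampling from $N$ prior samples to $O(N^{-k})$ for every $k$, for general priors and using signed mixtures. For Gaussian priors with unknown mean, Theorem 4.5 gives the optimal rate for that problem as well.

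## 3 Controlled flows with a rollout budget

This section describes what a filter may learn about the forecast during one cycle. It then constructs an exact frozen control and reduces every scheme to a single Gaussian observation.

### 3.1 Rollout schemes

We also allow the noise to be rescaled by a factor $c>0$. The flow with noise $c\,dW$ and the marginals of (1) has drift $\frac{1+c^2}{2}m_\nu+\frac{1-c^2}{2t}Y_t$. The second term does not involve $\nu$, so we absorb it into the control.

**Definition 3.1 (Rollout scheme).** A scheme with budget $M$ and noise level $c$ runs
$$
dY^i_t=\Big[\tfrac{1+c^2}{2}\,m_\nu(t,Y^i_t)+u^i_t\Big]dt+c\,dW^i_t,\qquad Y^i_0=0,\qquad i=1,\dots,M, \tag{2}
$$
with independent Brownian motions, simultaneously or in a fixed sequence of batches. The controls are nonanticipating measurable functions of the paths generated so far and of an independent random seed. They may depend on $J$ arbitrarily, but on $\nu$ only through the Jacobian field $\nabla_y m_\nu$.

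We require $\int_0^T|u^i_t|\,dt<\infty$ almost surely, together with weak existence and uniqueness in law. The output is $\epsilon Y^M_T$, where rollout $M$ belongs to the last batch. Its law is denoted by $\hat\pi^u_\nu$.

A scheme is *blind* if it does not use the Jacobian field. A *frozen control* is a blind scheme with $M=c=1$.

The EnSF control in Table 1 of [1] is frozen, as is an EnCF network that is no longer updated. EnCF itself is a rollout scheme, because adjoint matching uses only the sampled paths, the Jacobian of the base drift and $\nabla J$. Its budget is one plus the number of training rollouts in the cycle.

**Definition 3.2 (Amortizable energy).** The energy $J$ is *amortizable* on a family $\mathcal U$ of laws $\nu$ if there are schemes $u_k$, all with the same $(M,c)$, such that $\mathrm{TV}(\hat\pi^{u_k}_\nu,\pi^{\mathrm a}_\nu)\to0$ for each $\nu\in\mathcal U$.

### 3.2 Pinning and an exact frozen control

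A control can steer (2) to a chosen point without knowing $\nu$. Let $\zeta$ be known at time $t_0$, and use $u_t=(\zeta-Y_t)/(t_1-t)$ on $[t_0,t_1)$. Write $f$ for the base drift, which is Lipschitz in $y$ for every $\nu$ considered here. Then
$$
Y_t-\zeta=(t_1-t)\Big[\frac{Y_{t_0}-\zeta}{t_1-t_0}+\int_{t_0}^t\frac{f(r,Y_r)\,dr+c\,dW_r}{t_1-r}\Big].
$$
The stochastic term is a Brownian bridge, and Gronwall's inequality shows that $Y$ stays bounded. Hence $|Y_t-\zeta|=O((t_1-t)^{1/3})$ almost surely. Thus $Y_{t_1}=\zeta$, and $u$ is integrable. We call this *pinning*.

The implementation in [1] starts at a positive value of $t$ from a forecast-independent law. Pinning to an independent draw reproduces this start, so our lower bounds cover it.

**Proposition 3.3 (Isotropic quadratics; cf. [6, 7]).** *Let $J(x)=\frac s2|x|^2-b\cdot x+\mathrm{const}$. If $s>0$, one frozen control is exact for every $\nu$. If $s=0$, a sequence of frozen controls is exact in the limit for every $\nu$.*

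*Proof.* Let $s>0$. Pin the flow to $y_*=b/(1+\epsilon s)$ at time $t_*=s/(1+\epsilon s)<T$, and then switch the control off. The density of $Y_T$ is proportional to $h_\nu(T,y)\,e^{-|y-y_*|^2/2(T-t_*)}$. Without control it is proportional to $h_\nu(T,y)\,e^{-|y|^2/2T}$. At $y=Tx$ the ratio is proportional to $e^{-s|x|^2/2+b\cdot x}$, as required. For $s=0$, let $s\downarrow0$ and use dominated convergence. ∎

### 3.3 Reduction to one Gaussian observation

Fix an orthogonal splitting $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$, a matrix $P\succeq\epsilon I_d$, and a finitely supported law $\nu''$. The laws
$$
\nu_\theta=\mathcal N(P^{1/2}\theta,\;P-\epsilon I)\otimes\nu'',\qquad\theta\in\mathbb R^d,
$$
form a *split family*. The case $d=n$ gives Gaussian forecasts with unknown mean. The case $P=\epsilon I$ gives the translates of an ensemble in directions normal to its affine hull. Every ensemble with $N\le n$ has at least $n-N+1$ such directions.

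We index laws by $\theta$ and put $\xi(x)=P^{-1/2}x'$. Then
$$
q_\theta:=\frac{d\pi^{\mathrm a}_\theta}{d\pi^{\mathrm a}_0}=\frac{e^{\theta\cdot\xi}}{L(\theta)},\qquad L(\theta)=\int e^{\theta\cdot\xi}\,d\pi^{\mathrm a}_0. \tag{3}
$$
The lower bound on $J$ makes $L$ entire on $\mathbb C^d$, with $|L(z)|\le Ce^{|z|^2}$. Define the *effective budget*
$$
\kappa=M\,\frac{(1+c^2)^2}{4c^2}\ge M .
$$
For a Markov kernel $K$ from $\mathbb R^d$ to $\mathbb R^n$, write $K_\theta=\mathbb E\,K(S,\cdot)$ with $S\sim\mathcal N(\theta,I/\kappa)$.

**Proposition 3.4 (Reduction).** *On a split family:*

*(a) for every scheme $u$ there is a kernel $K$ with $\hat\pi^u_\theta=K_\theta$ for all $\theta$;*

*(b) for every kernel $K$ there are blind schemes $u_k$ with $\sup_\theta\mathrm{TV}(\hat\pi^{u_k}_\theta,K_\theta)\to0$.*

*Proof.* Put $Q=P-\epsilon I$. The first $d$ components of $m_{\nu_\theta}$ are $(I+tQ)^{-1}(P^{1/2}\theta+Qy')$, and the others do not involve $\theta$. The Jacobian field is therefore the same for all $\theta$, and so are the control functionals.

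Passing from $0$ to $\theta$ adds the deterministic drift $cD_t\theta$ to the first $d$ components of each rollout, where
$$
D_t=\frac{1+c^2}{2c}(I+tQ)^{-1}P^{1/2},\qquad M\int_0^TD_t^2\,dt=\kappa P(\epsilon I+Q)^{-1}=\kappa I .
$$

For (a), solve (2) with $\theta=0$. Set $S=\kappa^{-1}\sum_i\int_0^TD_t\,d(W^i_t)'$, which has law $\mathcal N(0,I/\kappa)$. By Girsanov's theorem and uniqueness in law, the solution with parameter $\theta$ is obtained by reweighting with $\exp(\kappa\theta\cdot S-\kappa|\theta|^2/2)$. This weight depends only on $S$. It gives $S$ the law $\mathcal N(\theta,I/\kappa)$ and leaves the conditional law of the output given $S$ unchanged. That conditional law is $K$.

For (b), use no control up to a time $t_1<T$. The process
$$
\bar W^i_t=c^{-1}\Big(Y^i_t-\int_0^t\tfrac{1+c^2}2\,m_{\nu_0}(r,Y^i_r)\,dr\Big)
$$
is computable from the path. With $I_1=M\int_0^{t_1}D_t^2\,dt$, we have
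$$
S_1=I_1^{-1}\sum_i\int_0^{t_1}D_t\,d(\bar W^i_t)'\sim\mathcal N(\theta,I_1^{-1}).
$$
Draw $\zeta\sim K(S_1,\cdot)$ and pin $Y^M_T$ to $T\zeta$. The error is at most $\mathrm{TV}(\mathcal N(0,I_1^{-1}),\mathcal N(0,I/\kappa))$, which tends to zero as $t_1\to T$. ∎

Among all $c>0$, the memoryless choice $c=1$ minimizes $\kappa$. It makes each rollout worth exactly one forecast sample.

## 4 Theory

We first determine when exactness is possible, then find the best one-step error, and finally follow this error over many cycles.

One elementary fact is used repeatedly. If $\psi:\mathbb R^d\to\mathbb C$ is measurable and $|\psi|\le1$, the function $G(\theta)=\mathbb E\,\psi(S)$, $S\sim\mathcal N(\theta,I/\kappa)$, extends to an entire function. Taking the modulus of the Gaussian density at a complex mean gives
$$
|G(\theta+i\omega)|\le e^{\kappa|\omega|^2/2},\qquad\theta,\omega\in\mathbb R^d. \tag{4}
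$$

### 4.1 Exactness with a fixed budget

**Lemma 4.1 (Gaussian marginal).** *If $L$ has no zero in $\mathbb C^d$, then $\xi$ is Gaussian under every $\pi^{\mathrm a}_\theta$. If $J$ is amortizable on $\{\nu_\theta:\theta\in\Theta\}$ for a set $\Theta$ of positive Lebesgue measure, then $L$ has no zero.*

*Proof.* Suppose that $L$ has no zero. For $e\in\mathbb R^d$, the function $z\mapsto L(ze)$ is zero-free and of order at most two. By Hadamard's theorem it is the exponential of a quadratic. Hence every $e\cdot\xi$ is Gaussian under $\pi_0^{\mathrm a}$, and (3) transfers this to every $\theta$.

Now assume amortizability, and suppose that $L(\theta_0+i\omega)=0$. Let $g=e^{-i\omega\cdot\xi}$ and $G_k(\theta)=\hat\pi^{u_k}_\theta(g)$. By Proposition 3.4(a), (4) and Montel's theorem, a subsequence of $G_k$ converges to an entire function $G$. On $\Theta$ we have $G(\theta)=\pi^{\mathrm a}_\theta(g)$, that is,
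$$
L(\theta)G(\theta)=L(\theta-i\omega).
$$
Both sides are entire and $\Theta$ has positive measure, so the identity holds on $\mathbb C^d$. At $\theta_0+i\omega$ it reads $0=L(\theta_0)>0$, a contradiction. ∎

**Theorem 4.2 (Gaussian forecasts).** *Fix $P\succeq\epsilon I$ and a set $\Theta\subset\mathbb R^n$ of positive measure. Then $J$ is amortizable on the forecasts $\mathcal N(P^{1/2}\theta,P)$, $\theta\in\Theta$, if and only if it is a convex quadratic. In that case frozen controls suffice.*

*Proof.* If $J$ is amortizable, Lemma 4.1 with $d=n$ shows that $\pi_0^{\mathrm a}$ is Gaussian. Hence $J$ is quadratic, and its lower bound makes it convex.

Conversely, for a convex quadratic, $\xi\sim\mathcal N(\Sigma\theta+b,\Sigma)$ under $\pi^{\mathrm a}_\theta$, for some $b$ and $0\prec\Sigma\preceq I$. With $\kappa=1$, the kernel that draws $\xi\sim\mathcal N(\Sigma S+b,\Sigma-\Sigma^2)$ is exact. Apply Proposition 3.4(b). ∎

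This kernel is the perturbed-observation Kalman update [17]. For ensembles, even the anisotropic quadratics are lost.

**Theorem 4.3 (Ensemble forecasts).** *Let $N\ge2$. Let $\mathcal U$ be the set of all ensembles or, if $N\le n$, any subset of $(\mathbb R^n)^N$ of positive Lebesgue measure. The following are equivalent.*

1. *$J(x)=\frac s2|x|^2-b\cdot x+\mathrm{const}$ for some $s\ge0$ and $b\in\mathbb R^n$.*
2. *$J$ is amortizable on $\mathcal U$ by frozen controls.*
3. *$J$ is amortizable on $\mathcal U$ for some budget and noise level.*

*Proof.* Proposition 3.3 gives (1)⇒(2), and (2)⇒(3) is immediate. Assume (3). We first prove the following property.

> (∗) If all members of $\mathbf x$ lie in a hyperplane with unit normal $e$, then $e\cdot X$ is Gaussian when $X\sim\pi^{\mathrm a}_{\mathbf x}$.

If $\mathcal U$ contains all ensembles, (∗) is Lemma 4.1 with $d=1$ and $P=\epsilon$.

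Otherwise $N\le n$. Let $\mathcal A$ be the set of affinely independent ensembles. It is open and has full measure, and it is connected because $N-1<n$. For $\mathbf x\in\mathcal A$, let $E_{\mathbf x}=\operatorname{span}\{x_j-x_1\}$, and let $\Pi_{\mathbf x}$ be the orthogonal projection onto $E_{\mathbf x}^\perp$. The translates of $\mathbf x$ by $E_{\mathbf x}^\perp$ form a split family.

Apply Fubini's theorem, fixing first the differences $x_j-x_1$ and then the component of $x_1$ in $E_{\mathbf x}$. For almost every $\mathbf x\in\mathcal U$, the normal translates that remain in $\mathcal U$ have positive measure in $E^\perp_{\mathbf x}$. For these $\mathbf x$, Lemma 4.1 shows that $\Pi_{\mathbf x}X$ is Gaussian under $\pi^{\mathrm a}_{\mathbf x}$.

The moments of $\pi^{\mathrm a}_{\mathbf x}$ are real-analytic in $\mathbf x$, and $\Pi_{\mathbf x}$ is rational on $\mathcal A$. For each fixed $e$, every cumulant of $e\cdot\Pi_{\mathbf x}X$ of order at least three is therefore real-analytic on $\mathcal A$. It vanishes on a set of positive measure, and hence on all of $\mathcal A$.

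An ensemble in a hyperplane normal to $e$ is a limit of affinely independent ensembles in that hyperplane, and for these $\Pi_{\mathbf x}e=e$. By continuity, all higher cumulants of $e\cdot X$ vanish. Since $e\cdot X$ has a finite moment generating function, (∗) follows.

Now apply (∗) with all members at the origin. Every projection of the analysis law is Gaussian, so $J$ is quadratic, with Hessian $H\succeq0$.

Next take $e'\perp e$, $x_1=e'$ and $x_2=\dots=x_N=0$. Then $e\cdot X$ is a mixture of two Gaussians with positive weights $w$ and $1-w$ and a common variance. Their means differ by
$$
\Delta=e^\top(I+\epsilon H)^{-1}e'.
$$
The moment generating function is a zero-free factor times $we^{\Delta z}+1-w$. It has complex zeros unless $\Delta=0$, so (∗) forces $\Delta=0$ for all orthogonal $e,e'$. Thus $H$ is a multiple of the identity. ∎

In particular, a linear sensor with Gaussian noise is not amortizable if it leaves some direction unobserved while observing another.

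### 4.2 Optimal one-step error

Fix a split family. By Proposition 3.4, the least worst-case error of a scheme with effective budget $\kappa$ is the Le Cam deficiency
$$
\mathcal E_\kappa=\inf_u\sup_\theta\mathrm{TV}(\hat\pi^u_\theta,\pi^{\mathrm a}_\theta)=\inf_K\sup_\theta\mathrm{TV}(K_\theta,\pi^{\mathrm a}_\theta).
$$

**Assumption 4.4 (Bounded analysis covariance).** The law of $\xi$ under $\pi^{\mathrm a}_0$ is not Gaussian, and there is $V<\infty$ with $\operatorname{Cov}_{\pi^{\mathrm a}_\theta}(\xi)\preceq VI$ for all $\theta$.

For $d=n$, the covariance bound holds whenever $J=J_0+J_1$ with $J_0$ convex and $J_1$ bounded. The Brascamp–Lieb inequality and a comparison of densities give $V=e^{\operatorname{osc}J_1}$. This includes the arctangent, bimodal-noise and sign-blind sensors of [1].

Let $\varphi_\theta(\omega)=L(\theta+i\omega)/L(\theta)$ be the characteristic function of $\xi$ under $\pi^{\mathrm a}_\theta$, and define
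$$
\omega_*=\sup\Big\{r\ge0:\ \inf_{\theta\in\mathbb R^d,\ |\omega|\le r}|\varphi_\theta(\omega)|>0\Big\}.
$$
We have $\omega_*>0$ because $|\varphi_\theta(\omega)|\ge1-V|\omega|^2/2$. We have $\omega_*<\infty$ by the first part of Lemma 4.1.

**Theorem 4.5 (Optimal rate).** *Under Assumption 4.4,*
$$
\mathcal E_\kappa\ge\tfrac14e^{-(2\kappa+V)\omega_*^2}\quad\text{for every }\kappa\ge1,
\qquad
\lim_{\kappa\to\infty}\frac{\log\mathcal E_\kappa}{\kappa}=-2\omega_*^2 .
$$

**Theorem 4.6 (Threshold in dimension).** *Let $J(x)=\sum_{i=1}^nj(x_i)$, and let the forecasts be $\mathcal N(\sqrt p\,\theta,pI_n)$ with $p\ge\epsilon$. Suppose that the scalar problem satisfies Assumption 4.4, with constants $V$ and $\omega_*$. Then the least error in dimension $n$ satisfies*
$$
\mathcal E^{(n)}_\kappa\ge1-2\exp\Big(-\frac n{40}\,e^{-(4\kappa+2V)\omega_*^2}\Big). \tag{5}
$$
*Moreover, for each fixed $\eta>0$, as $n\to\infty$,*
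$$
\mathcal E^{(n)}_{\kappa_n}\to
\begin{cases}
1&\text{if }\kappa_n\le(1-\eta)\log n/(4\omega_*^2),\\
0&\text{if }\kappa_n\ge(1+\eta)\log n/(4\omega_*^2).
\end{cases}
$$

*Proof sketch.* For the lower bounds, we make the contradiction in Lemma 4.1 quantitative by applying the Poisson formula in a complex strip. This yields a bounded test statistic that can be summed over coordinates. For the upper bounds, we invert the heat flow up to frequency almost $2\kappa\omega_*$. The resulting kernel is nonnegative outside a negligible set, and its error is small in Hellinger distance. Complete proofs are in Appendix A. ∎

The mean of $N$ independent draws from $\mathcal N(P^{1/2}\theta,P)$ is sufficient for $\theta$. With $\kappa=N$, both theorems therefore also describe the least bias of any ensemble filter that receives these draws and knows $P$ and $J$. Bias here refers to the law of one analysis member, averaged over the forecast ensemble.

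### 4.3 Persistence over assimilation cycles

The multi-step theorem of [1] bounds the accumulated error in terms of the one-step errors. We show that the part of these errors caused by the control cannot be trained away over time.

Let the true state and the $N$ members be propagated independently by a transition kernel that dominates $c_0$ times Lebesgue measure on a ball $B$, for every starting point. An example is $x\mapsto F(x)+\text{noise}$, with $F$ bounded and nondegenerate Gaussian noise. Let $y_k\sim p(\cdot\mid x_k)$, and put $\bar p=\int_Bp(\cdot\mid x)\,dx$.

At cycle $k$ the filter uses a scheme $u_k$ with fixed $(M,c)$. The scheme may be chosen measurably from $y_k$ and the entire history $\mathcal F_{k-1}$. With forecast ensemble $\mathbf x_k$ and energy $J(\cdot;y_k)$, define
$$
e_k=\mathrm{TV}(\hat\pi^{u_k}_{\mathbf x_k},\pi^{\mathrm a}_{\mathbf x_k}).
$$
The exact optimal control would give $e_k=0$.

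**Theorem 4.7 (Persistent error).** *Suppose that one of the following holds for a set of $y$ of positive $\bar p$-measure.*

*(a) $2\le N\le n$, and $J(\cdot;y)$ is not an isotropic quadratic.*

*(b) $N$ is arbitrary, the schemes are blind, and $J(\cdot;y)$ is not quadratic.*

*Then there is $c_*>0$, independent of how the schemes are chosen, such that $\mathbb E[e_k\mid\mathcal F_{k-1}]\ge c_*$ for every $k$. Consequently $\liminf_{l\to\infty}l^{-1}\sum_{k\le l}e_k\ge c_*$ almost surely.*

*Proof.* For the energy $J(\cdot;y)$, let
$$
\beta(y)=\inf_u\int_{B^N}\mathrm{TV}(\hat\pi^u_{\mathbf x},\pi^{\mathrm a}_{\mathbf x})\,d\mathbf x,
$$
where the infimum is over the permitted schemes. If $\beta(y)=0$, some sequence of schemes is exact in the limit for almost every $\mathbf x\in B^N$. In case (a), this contradicts Theorem 4.3.

In case (b), $m_{\mathbf x}$ is a convex combination of the members. Girsanov's theorem and Pinsker's inequality therefore give, for every blind $u$,
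$$
\mathrm{TV}(\hat\pi^u_{\mathbf x},\hat\pi^u_{\delta_\mu})\le\tfrac12\sqrt{\kappa T}\,\max_j|x_j-\mu| .
$$
The map $\mathbf x\mapsto\pi^{\mathrm a}_{\mathbf x}$ is continuous in total variation. The same sequence is thus exact in the limit for every $\delta_\mu$ with $\mu\in B$. This contradicts Theorem 4.2 with $P=\epsilon I$.

Hence $\beta>0$ on a set of positive $\bar p$-measure, and its upper integral $\int^*\beta\,d\bar p$ is positive. Given $\mathcal F_{k-1}$, the law of $(\mathbf x_k,y_k)$ dominates $c_0^{N+1}\,\mathrm{Leb}|_{B^N}\otimes\bar p$. We may therefore take $c_*=c_0^{N+1}\int^*\beta\,d\bar p$. The last claim follows from the strong law for bounded martingale differences. ∎

## 5 The sign-blind sensor

We evaluate the constants for the magnitude channel of the sign-blind benchmark in [1]. Let $j(x)=(x^2-y)^2/(2r)$ with $y>0$, and put $a=\sqrt{y/p}$.

The Lee–Yang theorem of Simon and Griffiths [18] states that the Laplace transform of a density proportional to $e^{-b_4x^4-b_2x^2}$, with $b_4>0$ and $b_2\in\mathbb R$, has only purely imaginary zeros. Our $L$ is such a transform. It is even and has order $4/3$, so
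$$
L(z)=\prod_k(1+z^2/\omega_k^2),\qquad0<\omega_1\le\omega_2\le\cdots.
$$
Taking the real part of each factor gives $|\varphi_\theta(\omega)|\ge\prod_k(1-\omega^2/\omega_k^2)>0$ for $|\omega|<\omega_1$. Hence $\omega_*=\omega_1$, the first positive zero of the characteristic function of the symmetric analysis law.

As $r\to0$, Laplace's method gives $L(z)\to\cosh(az)$ locally uniformly. By Hurwitz's theorem, $\omega_*\to\pi/(2a)$. In this limit the threshold of Theorem 4.6 is
$$
\kappa\approx\frac{y}{\pi^2p}\,\log n .
$$

For frozen controls, the error is already large in moderate dimension. Take $n=20$ and $a=2$, and draw $\theta$ uniformly from $\{\pm1.2\}^n$. As $r\to0$, an exact analysis sample has the same signs as $\theta$ with probability tending to $(1+e^{-4.8})^{-20}>0.84$. By Proposition 3.4, a frozen control achieves this with probability at most $\mathbb P(\mathcal N(0,1)\le1.2)^{20}<0.09$. For small sensor noise, every frozen control therefore has worst-case error above $0.75$.

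## 6 Discussion

A base drift that carries the forecast does not relieve the control of having to know the forecast. Even along translations of a fixed ensemble, the control must learn where the ensemble is, and it does so at the rate of one sample per memoryless rollout. This applies to EnCF whenever $N\le n$, as in the Kuramoto–Sivashinsky experiments of [1]. The lower bound decreases exponentially with the budget, so its practical force is greatest for frozen or lightly refreshed controls and for widely separated modes.

The proof also suggests a remedy. Giving the ensemble mean to the control network as an input removes the obstruction used here. For the same reason, our lower bounds do not cover the likelihood-free variant of [1], whose surrogate energy is fitted at the forecast members.

Three limitations remain. The results are stated in continuous time. The schemes attaining the upper bounds use memory and unbounded control energy, and we do not claim that adjoint matching attains their rate. Finally, for $N>n$ a generic ensemble has no normal directions, and we do not know whether a frozen control can be exact on a small open set of such ensembles.

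## Appendix A Deferred proofs

Assumption 4.4 is in force throughout. Let $\bar\xi_\theta=\pi^{\mathrm a}_\theta(\xi)$ and $\ell_\theta(z)=\pi^{\mathrm a}_\theta(e^{z\cdot(\xi-\bar\xi_\theta)})$. The Hessian of $\log\ell_\theta$ at a real point is an analysis covariance, so
$$
1\le\ell_\theta(z)\le e^{V|z|^2/2},\qquad z\in\mathbb R^d. \tag{6}
$$

### A.1 A bounded test statistic

**Lemma A.1.** *Let $0<\delta<\frac14e^{-(2\kappa+V)\omega_*^2}$. There are a random pair $(\vartheta,w)\in\mathbb R^d\times\mathbb C$ with $|w|\le1$ and a function $g:\mathbb R^n\to\mathbb C$ with $|g|=1$ that have the following property. If $S\sim\mathcal N(\vartheta,I/\kappa)$ given $(\vartheta,w)$, and $\bar w(S)=\mathbb E[w\mid S]$, then*
$$
\mu:=\operatorname{Re}\mathbb E[w\,\pi^{\mathrm a}_\vartheta(g)]\ \ge\ \mathbb E|\bar w(S)|+2\delta .
$$

*Proof.* By the definition of $\omega_*$, we can choose $\theta_0$ and $\omega$ such that, with $a=|\omega|^2$,
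$$
\chi:=1-|\varphi_{\theta_0}(\omega)|\,e^{\kappa a/2}>0,\qquad\tfrac14\chi^2e^{-(2\kappa+V)a}\ge\delta .
$$
Put $\ell(\zeta)=\ell_{\theta_0}(\zeta\omega)$ and $g=e^{-i\omega\cdot(\xi-\bar\xi_{\theta_0})}$. For real $s$, we have $\pi^{\mathrm a}_{\theta_0+s\omega}(g)=\ell(s-i)/\ell(s)$.

Given any measurable $\psi$ with $|\psi|\le1$, let $G$ be as in (4), and define the entire function
$$
H(\zeta)=e^{-Va\zeta^2/2}\big[\ell(\zeta-i)-\ell(\zeta)\,G(\theta_0+\zeta\omega)\big].
$$
By (4) and (6), $|H(s+it)|\le e^{Vat^2/2}(1+e^{\kappa at^2/2})$. In particular,
$$
|H(s+2i)|\le A_2:=2e^{2(V+\kappa)a}.
$$
Since $\ell(0)=1$ and $|\ell(i)|=|\varphi_{\theta_0}(\omega)|$, we also have
$$
\operatorname{Re}H(i)\ge A_1:=\chi e^{Va/2}.
$$

Let $\Lambda(ds)=ds/(2\cosh(\pi s/2))$, a probability measure. For $f$ holomorphic and bounded on the closed strip $0\le\operatorname{Im}\zeta\le2$, the Poisson formula gives
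$$
f(i)=\tfrac12\int[f(s)+f(s+2i)]\,\Lambda(ds).
$$
Apply it to $f(\zeta)=e^{i\lambda\zeta}H(\zeta)$ with $e^{-\lambda}=A_1/A_2$. This yields
$$
\operatorname{Re}\int e^{i\lambda s}H(s)\,\Lambda(ds)\ge2e^{-\lambda}A_1-e^{-2\lambda}A_2=A_1^2/A_2\ge2\delta. \tag{7}
$$

Draw $s\sim\Lambda$, and set $\vartheta=\theta_0+s\omega$ and $w=e^{i\lambda s-Vas^2/2}\ell(s)$. Then $|w|\le1$ by (6), and none of these objects depends on $\psi$. Inequality (7) reads
$$
\mu-\operatorname{Re}\mathbb E[\bar w(S)\psi(S)]\ge2\delta .
$$
Choose $\psi$ so that $\bar w\psi=|\bar w|$. ∎

### A.2 Proof of the lower bounds

For any kernel $K$, we have $\operatorname{Re}\mathbb E[wK_\vartheta(g)]\le\mathbb E|\bar w(S)|\le\mu-2\delta$. Since
$$
|K_\theta(g)-\pi^{\mathrm a}_\theta(g)|\le2\,\mathrm{TV}(K_\theta,\pi^{\mathrm a}_\theta),
$$
it follows that $\mathcal E_\kappa\ge\delta$. Letting $\delta$ increase to its upper limit proves the lower bound in Theorem 4.5.

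For (5), take $n$ independent copies $(\vartheta_i,w_i,S_i)$ from the scalar problem. For an output $Z\in\mathbb R^n$, let $U=\sum_i\operatorname{Re}[w_ig(Z_i)]$.

If $Z\sim\pi^{\mathrm a}_\vartheta$, the summands are independent, lie in $[-1,1]$ and have mean $\mu$. Hoeffding's inequality gives
$$
\mathbb P(U<n(\mu-\delta))\le e^{-n\delta^2/2}.
$$

Suppose instead that $Z\sim K(S,\cdot)$, for an arbitrary kernel on $\mathbb R^n$. Given $(S,Z)$, the $w_i$ are independent with means $\bar w(S_i)$. Apply Hoeffding's lemma first conditionally, and then to the independent variables $|\bar w(S_i)|\in[0,1]$. For $\lambda>0$,
$$
\mathbb Ee^{\lambda U}\le\mathbb E\prod_ie^{\lambda|\bar w(S_i)|+\lambda^2/2}\le e^{n[\lambda(\mu-2\delta)+5\lambda^2/8]} .
$$
Taking $\lambda=4\delta/5$ gives $\mathbb P(U\ge n(\mu-\delta))\le e^{-2n\delta^2/5}$.

Thus $\mathbb E\,\mathrm{TV}(K_\vartheta,\pi^{\mathrm a}_\vartheta)\ge1-2e^{-2n\delta^2/5}$. This proves (5), and with it the first limit in Theorem 4.6. ∎

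### A.3 Proof of the upper bounds

Let $\mathrm H^2(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$. We have $\mathrm{TV}\le\mathrm H$, and $\mathrm H^2$ is subadditive over products. The remaining claims of Theorems 4.5 and 4.6 therefore follow from the next lemma, by letting $r\uparrow\omega_*$ and $\gamma\downarrow0$. For Theorem 4.6, apply the scalar kernel to each coordinate.

**Lemma A.2.** *Fix $0<r<\omega_*$ and $0<\gamma\le1/8$. There is a constant $C$ such that, for all large $\kappa$, some kernel $K$ satisfies*
$$
\sup_\theta\mathrm H^2(K_\theta,\pi^{\mathrm a}_\theta)\le Ce^{-(4-6\gamma)r^2\kappa}.
$$

*Proof.* Set
$$
\rho=r\sqrt\kappa,\qquad b=\frac{1+\gamma}2,\qquad\Omega=\frac\rho b,\qquad\lambda=\frac1{1-\gamma},\qquad A^2=28\,dVr^2 .
$$
Constants $C$ below do not depend on $\kappa$, $\theta$ or $x$.

*Step 1: two convolution kernels.* Define the real functions
$$
\Phi(h)=\frac1{(2\pi)^d}\int_{|k|\le\Omega}e^{ik\cdot h-\gamma|h|^2/2}\,dk,\qquad
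\Psi(h)=\frac{\lambda^{d/2}}{(2\pi)^d}\int_{|k|\le\Omega}e^{\lambda(ik\cdot h-\gamma|h|^2/2+|k|^2/2)}\,dk .
$$
A Gaussian integration, using $1+\lambda\gamma=\lambda$, gives $\Psi*\mathcal N(0,I)=\Phi$. Consequently
$$
\int\Psi=\int\Phi=\mathbb P(|\mathcal N(0,\gamma I)|\le\Omega)\in[1-Ce^{-4\rho^2},1]. \tag{8}
$$
Here we used the tail bound $2^{d/2}e^{-\Omega^2/4\gamma}$. Also, $|\Phi(h)|+|\Psi(h)|\le Ce^{3\rho^2-\gamma|h|^2/2}$.

*Step 2: a Fourier estimate.* Fix $\theta$ and $x$. Put $v=(\xi(x)-\bar\xi_\theta)/\sqrt\kappa$ and
$$
F(h)=\frac{q_{\theta+h/\sqrt\kappa}(x)}{q_\theta(x)}=\frac{e^{h\cdot v}}{\ell_\theta(h/\sqrt\kappa)} .
$$
For real $z$ and $|\omega|\le r$, we have $|\ell_\theta(z+i\omega)|=\ell_\theta(z)\,|\varphi_{\theta+z}(\omega)|\ge1/C$. So $F$ is holomorphic on the tube $|\operatorname{Im}h|\le\rho$, and there $|F(h)|\le Ce^{v\cdot\operatorname{Re}h}$.

For $a\in\{\gamma,\lambda\gamma\}$, let
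$$
\hat F_a(k)=(2\pi)^{-d}\int F(h)\,e^{ik\cdot h-a|h|^2/2}\,dh .
$$
Shifting the contour by $itk/|k|$ gives
$$
|\hat F_a(k)|\le Ce^{at^2/2-t|k|}\qquad\text{for }|v|\le A,\quad0\le t\le\rho. \tag{9}
$$

*Step 3: accuracy.* Fourier inversion gives $\int\hat F_\gamma=F(0)=1$. Taking $t=\rho$ in (9), we obtain for $|v|\le A$
$$
\Big|\int\Phi F-1\Big|\le\int_{|k|>\Omega}|\hat F_\gamma|\le C\Omega^de^{\gamma\rho^2/2-\rho\Omega}\le Ce^{-(2-3\gamma)\rho^2}. \tag{10}
$$

*Step 4: positivity.* We have
$$
\int\Psi F=\lambda^{d/2}\int_{|k|\le\Omega}e^{\lambda|k|^2/2}\,\hat F_{\lambda\gamma}(\lambda k)\,dk .
$$
For $|v|\le A$, take $t=b|k|\le\rho$ in (9). The integrand is then bounded by $Ce^{-\lambda\gamma(1-b^2)|k|^2/2}$, which is integrable and independent of $\kappa$.

Consider any sequence with $\kappa\to\infty$, arbitrary $\theta$, $|v|\le A$ and $v\to v_\infty$. By (6), $F(h)\to e^{h\cdot v_\infty}$ and $F(h)\le e^{A|h|}$ for real $h$. Two applications of dominated convergence give
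$$
\int\Psi F\to(2\pi\gamma)^{-d/2}\int\exp\Big(\frac{|v_\infty|^2}{2\lambda\gamma}+\frac{ik\cdot v_\infty}\gamma-\frac{|k|^2}{2\gamma}\Big)dk=e^{-|v_\infty|^2/2}>0 .
$$
By compactness of $\{|v|\le A\}$, for all large $\kappa$ we have $\int\Psi F>0$ for every $(\theta,x)$ with $|v|\le A$.

*Step 5: the exceptional set.* Let $B_\theta=\{x:|v|>A\}$. By (6) and a union bound over coordinates, $\pi^{\mathrm a}_\theta(B_\theta)\le2d\,e^{-14\rho^2}$. The Cauchy–Schwarz inequality and (6) then give
$$
\pi^{\mathrm a}_{\theta+h/\sqrt\kappa}(B_\theta)\le Ce^{V|h|^2/\kappa-7\rho^2}.
$$
For $\kappa\ge4V/\gamma$, the bound in Step 1 yields
$$
\int(|\Phi(h)|+|\Psi(h)|)\,\pi^{\mathrm a}_{\theta+h/\sqrt\kappa}(B_\theta)\,dh\le Ce^{-4\rho^2}. \tag{11}
$$

*Step 6: the kernel.* Define the signed density
$$
R(z,x)=\int\Psi(h)\,q_{z+h/\sqrt\kappa}(x)\,dh
$$
with respect to $\pi^{\mathrm a}_0$. By (8), its total mass is within $Ce^{-4\rho^2}$ of one. By Step 4 and (11), its negative part has mass at most $Ce^{-4\rho^2}$. Let $K(z,\cdot)$ be its normalized positive part. The density of $K(z,\cdot)$ differs from $R(z,\cdot)$ by at most $Ce^{-4\rho^2}$ in $L^1(\pi^{\mathrm a}_0)$, uniformly in $z$.

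Average over $z\sim\mathcal N(\theta,I/\kappa)$ and use $\Psi*\mathcal N(0,I)=\Phi$. The density $\hat q_\theta$ of $K_\theta$ is then within $Ce^{-4\rho^2}$ in $L^1$ of
$$
\bar q_\theta=\int\Phi(h)\,q_{\theta+h/\sqrt\kappa}\,dh .
$$

Outside $B_\theta$, (10) shows that $\bar q_\theta\ge0$ for large $\kappa$, and that
$$
(\sqrt{\hat q_\theta}-\sqrt{q_\theta})^2\le2|\hat q_\theta-\bar q_\theta|+Ce^{-(4-6\gamma)\rho^2}q_\theta .
$$
On $B_\theta$, the left side is at most $|\hat q_\theta-\bar q_\theta|+|\bar q_\theta|+q_\theta$. By Step 5, its integral over $B_\theta$ is at most $Ce^{-4\rho^2}$. Adding the two parts proves the lemma. ∎
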